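# A Short Proof of Non-Acceleration for Strang Splittings of Kinetic Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bou-Rabee proved a dichotomy for the OBABO discretization of kinetic Langevin dynamics with curvature in $[1,\kappa]$. Each stable tuning either needs order $\kappa$ steps to relax on some Gaussian target, or is metastable for exponentially long times on a family of smooth targets. We give a short, self-contained proof. The potential, which comes from a heavy-ball construction of Liu et al., is quadratic up to a bounded force that is constant near the points of a periodic orbit. Near that orbit the sampler is exactly the orbit plus the sampler for the quadratic potential, so metastability follows from a union bound. The proof holds in every dimension and for every $\kappa>1$, lowers the constant in the dichotomy from $(3+\sqrt5)^2$ to $16$, and applies to all six standard Strang splittings.

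## 1. Introduction

### 1.1. Motivation

Given a potential $U:\mathbb R^d\to\mathbb R$ and a friction $\gamma>0$, the kinetic Langevin diffusion

$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t$$

preserves the density proportional to $e^{-U(x)-|v|^2/2}$. Splitting schemes such as OBABO turn it into a sampling algorithm. When $U$ is quadratic with curvature in $[1,\kappa]$, a well-tuned OBABO chain relaxes in order $\sqrt\kappa$ steps. One might hope that a single tuning achieves this for all potentials with these curvature bounds.

Bou-Rabee [1, Theorem 1.1] showed that none does. His proof sharpens the analysis of planar heavy-ball cycles by Goujaud, Taylor and Dieuleveut [4], and then transfers it to the sampler through a noisy two-step recursion for the positions. The purpose of this paper is to prove the same theorem with much less machinery.

### 1.2. Contributions

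The proof compares everything with one Gaussian process, namely the sampler $(Y_k)$ for a quadratic potential $\lambda|x|^2/2$, started at zero. We use a potential with

$$\nabla U(x)=\lambda x+w(x),$$

where $w$ is bounded and is constant near the positions of a noise-free periodic orbit $(\zeta_j)$. Dilate this potential by a factor $R$, and drive its sampler $(Z_k)$ with the same noise as $(Y_k)$.

- Started at $0$, it satisfies $|Z_k-Y_k|\le CR$ for all $k$. This gives the invariant law and its second moment.
- Started at $R\zeta_j$, it satisfies $Z_k=R\zeta_{j+k}+Y_k$ until $Y_k$ or the noise first reaches size of order $R$. This gives metastability.

The orbit is the scalar cycle of Liu et al. [7, Section 4], and we claim no novelty for it. We prove what we need about it in Section 3. It replaces the convex projections, cycling polynomials and overlap estimates of [1, Section 3] and [4, Appendix B].

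The shortest argument that we can assemble from earlier work would insert this cycle into the transfer theorem [1, Theorem 4.5]. The comparison above removes most of that argument too. We need no noisy position recursion or auxiliary initial noise, no periodic matrix products, no Lyapunov equation, and no lifting of an invariant law from pairs of positions to phase space. Since the velocity is never eliminated from the noisy chain, the other five splittings need no metastability estimates of their own.

### 1.3. Setting and notation

Let $\mathcal U_\kappa^d$ be the set of $U\in C^\infty(\mathbb R^d)$ with $I\preceq\nabla^2U\preceq\kappa I$ everywhere. As in [1], the subscripts $\lambda$ and $R$ distinguish quadratic potentials from dilations:

$$U_\lambda(x)=\tfrac\lambda2|x|^2,\qquad U_R(x)=R^2U(x/R).$$

Since $\nabla^2U_R(x)=\nabla^2U(x/R)$, dilation preserves $\mathcal U_\kappa^d$.

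The splittings are built from a drift, a kick and a velocity refreshment:

$$\mathrm A_t(x,v)=(x+tv,\,v),\qquad \mathrm B_t(x,v)=(x,\,v-t\nabla U(x)),$$

$$\mathrm O_t(x,v)=\big(x,\;e^{-\gamma t}v+\sqrt{1-e^{-2\gamma t}}\,\eta\big).$$

Here $\eta$ is a fresh standard Gaussian vector at each use. With step size $h$, a palindrome such as OBABO applies its middle letter with $t=h$ and the others with $t=h/2$. We collect the noise of one step into a standard Gaussian vector $\xi$ and write the chain as

$$Z_{k+1}=\Phi_U(Z_k,\xi_{k+1}),\qquad Z_k\in\mathbb R^{2d}.$$

Its transition kernel is $Q_U$. Until Section 5 the splitting is OBABO. Set

$$\beta=e^{-\gamma h},\qquad s=\frac{h^2}{2}(1+\beta),\qquad A_\lambda=\begin{pmatrix}1+\beta-s\lambda&-\beta\\1&0\end{pmatrix},\qquad \rho_{\mathrm q}=\max_{\lambda\in[1,\kappa]}\rho(A_\lambda),$$

where $\rho(\cdot)$ is the spectral radius. We always assume the stability condition $h<2/\sqrt\kappa$, which is equivalent to

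$$s\kappa<2(1+\beta).\tag{1.1}$$

We write $\|\nu-\nu'\|_{\mathrm{TV}}=\sup_E|\nu(E)-\nu'(E)|$. The quadratic Wasserstein distance is $W_2$, and $B(z,\delta)$ is a closed Euclidean ball.

### 1.4. Main results

**Theorem 1.1 (Non-acceleration dichotomy).** *Let $d\ge1$, $\kappa>1$, $\gamma>0$ and $0<h<2/\sqrt\kappa$. Then* (Q) *or* (C) *holds.*

(Q) *For some $\lambda\in[1,\kappa]$ and $z,\tilde z\in\mathbb R^{2d}$,*

$$\lim_{n\to\infty}\big\|\delta_zQ_{U_\lambda}^n-\delta_{\tilde z}Q_{U_\lambda}^n\big\|_{\mathrm{TV}}^{1/n}=\rho_{\mathrm q}\ge\frac{\kappa-16}{\kappa+16}.$$

(C) *There are $U\in\mathcal U_\kappa^d$ and $c_0,C_0>0$ with the following property. For each $R\ge1$, we have $U_R\in\mathcal U_\kappa^d$, the kernel $Q_{U_R}$ has exactly one invariant law $\pi_R$, and some $z_R\in\mathbb R^{2d}$ satisfies $W_2(\delta_{z_R},\pi_R)\le C_0R$ and*

$$\big\|\delta_{z_R}Q_{U_R}^n-\pi_R\big\|_{\mathrm{TV}}\ge\frac12\qquad\text{for }0\le n\le\Big\lfloor\frac1{16}e^{c_0R^2}\Big\rfloor.$$

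Theorem 1.1 of [1] is this statement with $d=2$, with a constant $C_\star>(3+\sqrt5)^2\approx27.4$ in place of $16$ in (Q), with $\kappa\ge2C_\star$, and with $3/8$ and $C_0(1+R)$ in place of $1/2$ and $C_0R$. It follows from the theorem above because $(\kappa-C)/(\kappa+C)$ decreases in $C$.

**Corollary 1.2 (No accelerated cold-start bound).** *In the setting of Theorem 1.1, let $K,b\ge0$ and $\varrho\in(0,1)$. Suppose that*

$$\|\delta_zQ_U^n-\pi\|_{\mathrm{TV}}\le K\big(1+W_2(\delta_z,\pi)\big)^b\varrho^n$$

*for all $z$ and $n$, whenever $U\in\mathcal U_\kappa^d$ and $Q_U$ has a unique invariant law $\pi$. Then $\varrho\ge1-32/\kappa$.*

The constants may depend on $\kappa$. In particular, no stable tuning rule achieves $\varrho=e^{-c/\tau(\kappa)}$ for all large $\kappa$ with $c>0$ and $\tau(\kappa)=o(\kappa)$. This is [1, Corollary 1.3(ii)].

### 1.5. Related work

The heavy-ball method is due to Polyak [9]. Lessard, Recht and Packard [6] found a strongly convex function on which Polyak's tuning has an attracting three-cycle. Goujaud, Taylor and Dieuleveut [4] ruled out acceleration for all tunings by means of cycles on regular polygons, and showed that these cycles withstand small perturbations. Fotopoulos, Helcig, Deck and Alsbach [2] rotated and projected the polygons to obtain cycles on the line. Liu et al. [7] gave the direct scalar construction used here, including the phase, the rule for choosing the period, and the interpolation that is flat at the nodes.

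For sampling, the theorem and its strategy are Bou-Rabee's [1]. From that paper we take the link between the splittings and heavy ball, the use of dilation to suppress noise, and the treatment of the Gaussian case. We also follow it in obtaining the invariant law from tightness and positive densities. Exact linearity of the error near the cycle is used there as well; our simplification is to work in phase space, where this error is the Gaussian sampler itself. Long confinement near an attractor under small noise is a classical phenomenon [3].

Sharma [10] gave a short dilation argument that excludes accelerated $W_2$ bounds for samplers with heavy-ball structure in dimension $d\ge2$. It takes the theorem of [4] as an input, and it does not give the exponential time scale in (C).

### 1.6. Organization of the paper

Section 2 records the two properties of OBABO that we use, and Section 3 constructs the cycle. Section 4 proves Theorem 1.1 and Corollary 1.2. Section 5 treats the other splittings, and Section 6 comments on scope. No result of the papers discussed above is assumed.

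## 2. Noise-free OBABO as a heavy-ball method

The heavy-ball recursion is

$$x_{j+1}=(1+\beta)x_j-\beta x_{j-1}-s\nabla U(x_j).\tag{2.1}$$

**Lemma 2.1 (Conjugacy and positivity).** *Let $U\in\mathcal U_\kappa^d$.*

(i) *There is a bijection $H_U$ of $\mathbb R^{2d}$, linear when $U=U_\lambda$, such that*

$$\Phi_U\big(H_U(x,y),0\big)=H_U(x^+,x),\qquad x^+=(1+\beta)x-\beta y-s\nabla U(x).$$

*Every kick in this step takes place at $x$ or at $x^+$.*

(ii) *For every $z$, the law $\delta_zQ_U^2$ is equivalent to Lebesgue measure.*

*Proof.* (i) Take

$$H_U(x,y)=\Big(x,\ \sqrt\beta\,\Big[\frac{x-y}{h}-\frac h2\nabla U(x)\Big]\Big).$$

After the first $\mathrm O$ and $\mathrm B$, the velocity is

$$\beta\frac{x-y}h-\frac h2(1+\beta)\nabla U(x)=\frac{x^+-x}{h}.$$

The drift therefore moves the position to $x^+$, and the last $\mathrm B$ and $\mathrm O$ produce $H_U(x^+,x)$.

(ii) The position after one step is a nondegenerate Gaussian vector. Conditionally on it, so is the velocity, because of the last $\mathrm O$. Hence every $\delta_zQ_U$ is equivalent to Lebesgue measure, and so is any mixture of these laws. ∎

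We also note that

$$0<\rho(A_\lambda)<1\qquad\text{for }\lambda\in[1,\kappa].\tag{2.2}$$

Indeed, the eigenvalues have product $\beta$, so they are nonzero, and nonreal ones have modulus $\sqrt\beta$. A real eigenvalue with $|\mu|\ge1$ would give $|1+\beta-s\lambda|=|\mu|+\beta/|\mu|\ge1+\beta$. This is impossible because $0<s\lambda<2(1+\beta)$.

## 3. A scalar heavy-ball dichotomy

Up to constants, the two statements of this section are in [7, Section 4]. Both concern the quantity

$$\ell=\frac{4(1-\beta)}{s},$$

which bounds the change of curvature needed to cancel the friction along a sinusoidal orbit.

**Lemma 3.1 (Fast Gaussian relaxation forces weak friction).** *If $\rho_{\mathrm q}<\frac{\kappa-16}{\kappa+16}$, then $\kappa>16$ and $\ell<\kappa/4$.*

*Proof.* The first claim holds because $\rho_{\mathrm q}\ge0$. The eigenvalues $\mu_1,\mu_2$ of $A_1$ satisfy $\mu_1\mu_2=\beta$ and $(1-\mu_1)(1-\mu_2)=s$. Hence

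$$\frac\ell2=\frac{2(1-\mu_1\mu_2)}{(1-\mu_1)(1-\mu_2)}=\frac{1+\mu_1}{1-\mu_1}+\frac{1+\mu_2}{1-\mu_2}\le2\,\frac{1+\rho_{\mathrm q}}{1-\rho_{\mathrm q}}<\frac\kappa8.\qquad∎$$

**Proposition 3.2 (A cycle for a perturbed quadratic).** *Suppose that $\kappa\ge12$ and $\ell\le\kappa/4$. Then there are $U\in\mathcal U_\kappa^d$, $\lambda\in[1,\kappa]$, and an $m$-periodic solution $(x_j)_{j\in\mathbb Z}$ of* (2.1) *through $m\ge3$ distinct points, such that $w(x)=\nabla U(x)-\lambda x$ is bounded and is constant near each $x_j$.*

*Proof.* We first take $d=1$.

*The period.* For $m\ge2$ let $\lambda_m=2(1+\beta)\sin^2(\pi/m)/s$. Then $\lambda_m\to0$, and $\lambda_2>\kappa$ by (1.1). Let $m\ge3$ be the first index with $\lambda_m\le3\kappa/4$, and put $\lambda=\lambda_m$. Concavity of the sine gives

$$\sin\frac\pi m\ge\frac{m-1}{m}\sin\frac{\pi}{m-1}\ge\frac23\sin\frac\pi{m-1}.$$

Thus $\lambda\ge\frac49\lambda_{m-1}$, and so

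$$\kappa/3<\lambda\le3\kappa/4.\tag{3.1}$$

*The orbit.* Put $\theta=2\pi/m$, $\alpha_j=(j+\frac14)\theta$ and $x_j=\cos\alpha_j$. From $x_{j\pm1}=x_j\cos\theta\mp\sin\alpha_j\sin\theta$ we get

$$(1+\beta)x_j-\beta x_{j-1}-x_{j+1}=s(\lambda x_j+w_j),\qquad w_j=\frac\ell4\sin\theta\,\sin\alpha_j.$$

So $(x_j)$ solves (2.1) as soon as $U'(x_j)=\lambda x_j+w_j$ for all $j$.

Let $j\not\equiv k\pmod m$. The angle $(\alpha_j-\alpha_k)/2$ is not in $\pi\mathbb Z$, and $(\alpha_j+\alpha_k)/2=(j+k+\frac12)\pi/m$ is at distance at least $\theta/4$ from $\pi\mathbb Z$. By the sum-to-product formulas, $x_j\ne x_k$ and

$$\left|\frac{w_j-w_k}{x_j-x_k}\right|=\frac\ell4\sin\theta\,\left|\cot\frac{\alpha_j+\alpha_k}{2}\right|\le\frac\ell4\sin\theta\,\cot\frac\theta4<\ell.\tag{3.2}$$

The last step uses $\sin\theta<\theta$ and $\tan(\theta/4)>\theta/4$.

*The potential.* We construct a smooth $w$ with $w(x_j)=w_j$. On each gap between neighbouring nodes, let $w'$ be a smooth bump, compactly supported inside the gap, whose integral is the required increment. Let $w'=0$ elsewhere. Since (3.2) is strict, the bumps can be chosen with $|w'|\le\ell$. The function $w$ is bounded and is constant near each node. Define $U$ by $U'(x)=\lambda x+w(x)$. By (3.1) and $\ell\le\kappa/4$,

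$$1\le\kappa/12\le U''\le\kappa.$$

For $d>1$, add $\lambda/2$ times the square of each further coordinate to $U$, and place the cycle on the first axis. ∎

## 4. Proofs of the lower bounds

Fix $\lambda\in[1,\kappa]$. For $U_\lambda$ every substep is linear in the state and the noise, so

$$\Phi_{U_\lambda}(z,\xi)=Mz+G\xi$$

for some matrices $M$ and $G$. By Lemma 2.1(i), $M$ is similar to $A_\lambda\otimes I_d$. Hence $\rho(M)=\rho(A_\lambda)\in(0,1)$ by (2.2), and $\sum_i\|M^i\|<\infty$. Define the Gaussian chain

$$Y_0=0,\qquad Y_{k+1}=MY_k+G\xi_{k+1}.$$

The covariance $\Sigma_n=\sum_{i<n}M^iGG^\top(M^\top)^i$ of $Y_n$ increases to a finite limit $\Sigma_\infty$. Together with Lemma 2.1(ii), this gives

$$0\prec\Sigma_2\preceq\Sigma_n\preceq\Sigma_\infty\qquad(n\ge2).\tag{4.1}$$

### 4.1. The quadratic case

**Lemma 4.1 (Gaussian rate).** *There is $u\in\mathbb R^{2d}$ such that $\|\delta_uQ_{U_\lambda}^n-\delta_0Q_{U_\lambda}^n\|_{\mathrm{TV}}^{1/n}\to\rho(A_\lambda)$.*

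*Proof.* Let $\rho=\rho(M)$, and write $\asymp$ for comparability up to positive constants independent of $n$. Either $M$ has a real eigenvector with eigenvalue $\pm\rho$, or it has an invariant plane on which it is similar to $\rho$ times a rotation. In both cases some $u$ satisfies $|M^nu|\asymp\rho^n$.

The two laws are $\mathcal N(M^nu,\Sigma_n)$ and $\mathcal N(0,\Sigma_n)$. For $n\ge2$ their distance is $\mathbb P(|g|\le t_n/2)$, where $g\sim\mathcal N(0,1)$ and $t_n=|\Sigma_n^{-1/2}M^nu|$. By (4.1), $t_n\asymp\rho^n\to0$. The distance is therefore also $\asymp\rho^n$. ∎

### 4.2. The cycling case

Let $U\in\mathcal U_\kappa^d$ satisfy $\nabla U(x)=\lambda x+w(x)$ with $w$ bounded. The kick $\mathrm B_t$ for $U$ is the kick for $U_\lambda$ plus the vector $(0,-tw(x))$. Since all substeps for $U_\lambda$ are linear,

$$\Phi_U(z,\xi)=Mz+G\xi+F(z,\xi),\qquad F(z,\xi)=\sum_iL_i\,w\big(p_i(z,\xi)\big).\tag{4.2}$$

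The sum runs over the kicks of one step, the $L_i$ are fixed matrices, and the continuous function $p_i(z,\xi)$ is the position at the $i$th kick. In particular, $F$ is bounded.

From $\nabla U_R(x)=R\nabla U(x/R)$ we get $\Phi_{U_R}(z,\xi)=R\,\Phi_U(z/R,\xi/R)$, that is,

$$\Phi_{U_R}(z,\xi)=Mz+G\xi+R\,F(z/R,\xi/R).\tag{4.3}$$

We use the Krylov–Bogoliubov theorem [8, Chapter 12] in the following form. If a kernel $Q$ maps bounded continuous functions to continuous functions, then every weak limit point of the probability measures $n^{-1}\sum_{k<n}\delta_zQ^k$ is invariant.

**Lemma 4.2 (Invariant law).** *For every $R\ge1$, the kernel $Q_{U_R}$ has a unique invariant law $\pi_R$. Moreover, $\int|z|^2\,d\pi_R\le C^2R^2$ with $C$ independent of $R$.*

*Proof.* Start the chain $(Z_k)$ for $U_R$ at $0$, with the same noise as $(Y_k)$. By (4.3),

$$Z_{k+1}-Y_{k+1}=M(Z_k-Y_k)+R\,F(Z_k/R,\xi_{k+1}/R).$$

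Hence $|Z_k-Y_k|\le R\,\sup|F|\sum_i\|M^i\|$. Since $\mathbb E|Y_k|^2\le\operatorname{tr}\Sigma_\infty$ and $R\ge1$, it follows that $\sup_k\mathbb E|Z_k|^2\le C^2R^2$. The averaged laws are therefore tight, and any weak limit point obeys the same moment bound. Such a limit is invariant because $\Phi_{U_R}$ is continuous.

Suppose that $\pi$ and $\pi'$ are invariant and $a=\|\pi-\pi'\|_{\mathrm{TV}}>0$. The Jordan decomposition gives $\pi-\pi'=a(\nu-\nu')$ for probability measures $\nu,\nu'$. Invariance then forces $\|\nu Q_{U_R}^2-\nu'Q_{U_R}^2\|_{\mathrm{TV}}=1$. This is impossible, since both laws are equivalent to Lebesgue measure by Lemma 2.1(ii). ∎

**Proposition 4.3 (Metastability).** *The potential of Proposition 3.2 satisfies* (C).

*Proof.* Put $\zeta_j=H_U(x_j,x_{j-1})$. By Lemma 2.1(i), these are $m$ distinct states with

$$M\zeta_j+F(\zeta_j,0)=\zeta_{j+1},$$

and each $p_i(\zeta_j,0)$ is a point of the cycle. Since $w$ is constant near those points, (4.2) shows that $F$ is constant near each $(\zeta_j,0)$. By (4.3), there is $\delta>0$, independent of $R$ and $j$, such that

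$$\Phi_{U_R}(R\zeta_j+y,\xi)=R\zeta_{j+1}+My+G\xi\qquad\text{whenever }|y|,|\xi|\le\delta R.\tag{4.4}$$

Decrease $\delta$ so that the $m$ balls $B(\zeta_j,\delta)$ are disjoint.

The vectors $(Y_k,\xi_k)$ are centered Gaussians with uniformly bounded covariances. So there is $t>0$ with $\mathbb E\,e^{t(|Y_k|^2+|\xi_k|^2)}\le2$ for all $k\ge1$. Set

$$c_0=t\delta^2,\qquad N=\big\lfloor e^{c_0R^2}/16\big\rfloor,\qquad E=\big\{|Y_k|,|\xi_k|\le\delta R\text{ for }1\le k\le N\big\}.$$

Markov's inequality and a union bound give $\mathbb P(E^c)\le2Ne^{-c_0R^2}\le1/8$. On $E$, induction with (4.4) shows that the chain started at $R\zeta_j$ is

$$Z_k=R\zeta_{j+k}+Y_k,\qquad0\le k\le N.$$

Because $m\ge3$, one of the disjoint balls $B(R\zeta_i,\delta R)$ has $\pi_R$-measure at most $1/3$. Start the chain at $z_R=R\zeta_{i-N}$. On $E$ it lies in that ball at time $N$, so

$$\|\delta_{z_R}Q_{U_R}^N-\pi_R\|_{\mathrm{TV}}\ge\frac78-\frac13>\frac12.$$

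Applying a Markov kernel cannot increase total variation distance, so the bound also holds at every $n\le N$. Finally, Lemma 4.2 gives $W_2(\delta_{z_R},\pi_R)\le(\max_j|\zeta_j|+C)R$. ∎

### 4.3. Proofs of Theorem 1.1 and Corollary 1.2

*Proof of Theorem 1.1.* If $\rho_{\mathrm q}\ge(\kappa-16)/(\kappa+16)$, apply Lemma 4.1 at a value of $\lambda$ that maximizes $\rho(A_\lambda)$. This gives (Q). Otherwise, Lemma 3.1 verifies the hypotheses of Proposition 3.2, and Proposition 4.3 gives (C). ∎

*Proof of Corollary 1.2.* Case (C) would give

$$\tfrac12\le K(1+C_0R)^b\varrho^{\lfloor e^{c_0R^2}/16\rfloor}\qquad\text{for all }R\ge1,$$

which fails for large $R$. So (Q) holds. By Lemma 4.2 with $w=0$, the kernel $Q_{U_\lambda}$ has a unique invariant law, and its second moment is finite. Apply the assumed bound at $z$ and at $\tilde z$, use the triangle inequality, and take $n$th roots. This gives $\varrho\ge\rho_{\mathrm q}\ge(\kappa-16)/(\kappa+16)\ge1-32/\kappa$. ∎

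## 5. Extension to the other Strang splittings

Keep $s=h^2(1+\beta)/2$ for ABOBA, BAOAB and OABAO, and set $s=\sqrt\beta\,h^2$ for BOAOB and AOBOA. The next result contains [1, Theorems 6.3 and 6.6].

**Theorem 5.1 (Dichotomy for all six splittings).** *Theorem 1.1 and Corollary 1.2 hold for each of these splittings, with* (1.1) *as the stability condition.*

*Proof.* Sections 3 and 4 use only (1.1), Lemma 2.1, and the fact that a step is composed of kicks and of maps that are linear in the state and the noise. It therefore suffices to prove Lemma 2.1 for each splitting.

*Conjugacy.* Without noise, BAOAB and BOAOB consist of a half kick, the map $(x,v)\mapsto(x+\frac shv,\ \beta v)$, and another half kick. Take

$$H_U(x,y)=\Big(x,\ \frac{\beta h}{s}(x-y)-\frac h2\nabla U(x)\Big).$$

After the first kick the velocity is $\frac hs(x^+-x)$, so the step ends at $H_U(x^+,x)$.

Now write the noise-free step of OBABO, BAOAB or BOAOB as $S'\circ S$. Here $S$ applies the first three letters as half steps, and $S'$ applies them in the reverse order. The noise-free step of ABOBA, OABAO or AOBOA, respectively, is then $S\circ S'$. The map $S$ is a bijection and is linear for $U_\lambda$. Hence $S\circ H_U$ is the required conjugacy, and all kicks take place at $x^+$.

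*Positivity.* For each splitting, two consecutive steps contain a pair of $\mathrm O$ substeps separated by exactly one of

$$\mathrm A_h,\qquad \mathrm B_{h/2}\mathrm A_h\mathrm B_{h/2},\qquad \mathrm A_{h/2}\mathrm B_h\mathrm A_{h/2}.$$

The third word is needed only for BAOAB and OABAO, where (1.1) says that $h^2\kappa<4$.

Condition on the state before the first $\mathrm O$ of the pair. After that substep, the position $x$ is fixed and the velocity $v$ is a nondegenerate Gaussian vector. The first two words move the position to $hv$ plus a constant. The third moves it to

$$x+h\Big[v-\frac h2\nabla U\Big(x+\frac h2v\Big)\Big].$$

As a function of $v$, the bracket is the identity minus a smooth map with Lipschitz constant at most $h^2\kappa/4<1$. So in each case the new position is the image of $v$ under a diffeomorphism of $\mathbb R^d$, and it has a positive density.

The second $\mathrm O$ then gives the whole state a positive density. Each later substep is a diffeomorphism of $\mathbb R^{2d}$ for every value of its noise, and so preserves equivalence with Lebesgue measure. Averaging over the conditioning completes the proof. ∎

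## 6. Consequences, scope and an open problem

The metastable targets are themselves well conditioned, since their curvature lies in $[\lambda-\ell,\lambda+\ell]\subseteq[\kappa/12,\kappa]$. For OBABO,

$$\ell=\frac{8\tanh(\gamma h/2)}{h^2}\le\frac{4\gamma}{h}.$$

At the ballistic scaling, where $h$ is of order $\kappa^{-1/2}$ and $\gamma$ is of order $1$, this gives $\ell=O(\sqrt\kappa)$. By Propositions 3.2 and 4.3, a stable tuning of this kind is therefore metastable, for large $\kappa$, on a one-dimensional target whose own condition number is $1+O(\kappa^{-1/2})$.

This paper concerns the dichotomy and the non-acceleration that follows from it. The matching upper bound of [1], its explicit example at $\kappa=25$, and its appendices are separate results, which we have not used or reproved.

The constant $16$ was chosen to keep the proof short. The finer choice of period in [7, Section 4.4] gives $3\kappa/8<\lambda\le2\kappa/3$, and with it the same proof yields the constant $12$ for $\kappa\ge24$. Hernanz [5] studies the optimal constant for the heavy-ball method itself. We do not know the smallest constant for which Theorem 1.1 holds.
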